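# Heavy Linear Forests in Graphs of Maximum Degree Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of the weight of a graph of maximum degree three can be guaranteed to vertex disjoint paths. For simple connected graphs with nonnegative edge weights, other than $K_4$, $K_{3,3}$ and the prism, the answer is $\frac47$. For simple graphs with no cubic component and no subgraph obtained from $K_4$ by subdividing one edge once, it is $\frac35$. Both constants are best possible. The second result is a weighted strengthening of Yu's theorem that a 2-connected cubic graph on $n$ vertices can be covered by $\lceil n/10\rceil$ disjoint paths.

**Keywords:** Linear forests, cycle covers, fractional linear arboricity, maximum traveling salesman.

## 1 Introduction

Let $G=(V,E)$ be a simple graph with edge weights $w(e)\ge0$. It is *subcubic* if all degrees are at most 3, and *cubic* if they all equal 3. A *linear forest* is a set of edges forming vertex disjoint paths. By linear programming duality, $G$ has a linear forest of weight at least $r\,w(E)$ for every $w$ if and only if some random linear forest contains each edge with probability at least $r$. The reciprocal of the largest such $r$ is the *fractional linear arboricity* of $G$. The *diamond* is $K_4$ minus an edge, and $K_4^+$ is $K_4$ with one edge subdivided once. We call a subcubic graph *admissible* if it has no cubic component and no subgraph $K_4^+$.

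In their algorithm for the maximum traveling salesman problem, Hassin and Rubinstein [8] take a cycle cover and a matching whose edges join distinct cycles. From these they extract paths carrying $\frac23$ of the weight of the cover and $\frac13$ of the weight of the matching. The cover and the matching together form a simple subcubic graph. We ask what share of the *total* weight of such a graph can be kept, if we are free to divide it differently into cycles and a matching.

The share is at least $\frac12$, because a subcubic graph is a union of two linear forests [1] (compare Serdyukov's algorithm [11]). Dudycz, Marcinkowski, Paluch and Rybicki [4] obtain the pair $(\frac23,\frac13)$ also when the matching has edges inside the cycles, outside two small configurations. Averaging their result over perfect matchings gives $\frac59$ for connected bridgeless cubic graphs other than $K_4$. We know of no better weighted bounds. Earlier work on fractional linear arboricity is aimed at large degrees [3, 7] or at multigraphs [12].

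More is known for unit weights. Reed [9] covered the vertices of a connected cubic graph by $\lceil n/9\rceil$ disjoint paths, and conjectured the bound $\lceil n/10\rceil$ in the 2-connected case. Yu [13] proved the conjecture by discharging.

We prove that the share is at least $\frac35$ for every admissible graph (Theorem 10). Yu's theorem follows, with 2-connectivity weakened to connectivity and the absence of $K_4^+$ (Corollary 11). We also prove that the share is at least $\frac47$ for every connected subcubic graph other than $K_4$, $K_{3,3}$ and the prism (Theorem 12). The diamond and $K_4^+$ show that neither constant can be raised. These are existence results, and we make no claim about running time.

## 2 The construction

A random linear forest is *good* if it contains every edge with probability at least $\frac35$. When a good forest is given, we assume that these probabilities equal $\frac35$, since edges can be discarded at random. We also assume that every event has subevents of all smaller probabilities. A vertex is *free* in a linear forest if its degree there is at most 1.

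This section treats graphs of girth at least 5. It uses two polyhedral facts.

**(P1)** A bridgeless cubic graph has a random perfect matching that contains each edge with probability $\frac13$ [6]. This matching contains exactly one edge of each 3-edge cut, because it contains at least one by parity and one in expectation. (See [2] for a use of this fact in constructing tours.)

**(P2)** In a multigraph, a vector $x\in[0,1]^E$ gives the edge probabilities of a random edge cover if and only if, for every vertex set $S$ of odd size, the edges meeting $S$ have total value at least $(|S|+1)/2$ [10, Chapter 27]. Loops are allowed: a loop can be replaced by an edge to a new vertex that has a further pendant edge of value 1.

Let $\mathcal C$ be a set of disjoint oriented cycles in a subcubic graph. Let $U$ be the set of their vertices, and suppose that these all have degree 3. Let $M$ consist of the other edges meeting $U$. An edge of $M$ is *loose* if only one of its ends is in $U$. A *cover* is a set $N\subseteq M$ that meets every cycle of $\mathcal C$, that is, an edge cover of the multigraph obtained by contracting the cycles, with chords and loose edges regarded as loops. Procedure *Join* (Figure 1) turns a cover into paths. Its deletion rule is the one used in [4, Lemma 1].

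```
Join
  input   Oriented cycles C and a cover N.
  returns A linear forest F on U.
  begin
  Mark the vertices of U that are ends of edges of N.
  F := the edges of C.
  for every marked vertex v:
      remove from F the edge of C that leaves v.
      end for
  Add to F the edges of N that are not loose.
  return F.
  end Join
```
Figure 1: Procedure *Join*

**Lemma 1** *Join returns a linear forest. If $N$ is a random cover containing each edge of $M$ with probability $\beta$, then $F$ contains each edge of $\mathcal C$ with probability $1-\beta$, and each edge of $M$ that is not loose with probability $\beta$.*

**Proof:** The removals break the cycles into paths, which we call *segments*. The only marked vertex of a segment is its last one. Hence the added edges join disjoint pairs of segments at their ends. Each vertex is marked with probability $\beta$. ∎

We aim at $\beta=\frac15$, and call a random cover with this value *uniform*. In a graph of girth at least 5, a cycle of length at most 7 has no chord. Under a uniform cover a pentagon of $\mathcal C$ has exactly one marked vertex, since it has at least one and the expected number is 1. For a vertex $y$ of a pentagon $Y$, let $A(y)$ be the event that the marked vertex is $y$ or one of its neighbors on $Y$. Its probability is $\frac35$.

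**Lemma 2** *Let $N$ be uniform, and let $D\subseteq A(y)$ have probability $\frac15$. The orientation of $Y$ can be made to depend on the outcome so that each edge of $Y$ is still removed with probability $\frac15$, and on $D$ the removed edge is incident with $y$.*

**Proof:** Let $y^-,y,y^+$ be consecutive in clockwise order. Let $\theta$ be the probability that $D$ occurs and $y^-$ is marked. For each vertex $v$ of $Y$, divide the event that $v$ is marked into a clockwise part of probability $\theta$ and a counterclockwise part of probability $\frac15-\theta$. Each edge is then removed with probability $\frac15$. We can place the outcomes of $D$ in the clockwise part when $v=y^-$, and in the counterclockwise part when $v=y^+$. ∎

A uniform cover need not exist. In that case we *split* a few edges of $M$, replacing each by two loose edges, one at each of its ends. After applying *Join* we *restore* a split edge on an event where both of its ends are free. Adding a matching edge when the deletions have freed its ends is the device of [8].

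The next lemma uses the following setting. Let $B$ be a 2-connected graph of girth at least 5, in which one vertex $s$ has degree 2 and the others have degree 3. Attach a pendant edge $t$ at $s$. Let $H$ be the bridgeless cubic graph obtained from $B$ by replacing the path through $s$ by an edge $e$. Fix a perfect matching of $H$ that contains no 3-edge cut, and let $\mathcal C$ be the complementary cycles, regarded as cycles of $B$. If $e$ is not in the matching, then $U=V(B)$ and $t$ is the only loose edge. Otherwise $U=V(B)\setminus\{s\}$, and the loose edges are the two edges of $B$ at $s$.

**Lemma 3** *There is a random linear forest on $U$ that contains each edge of $\mathcal C$ with probability $\frac45$ and each non-loose edge of $M$ with probability $\frac15$, and in which each vertex of $U$ incident with a loose edge is free with probability $\frac25$.*

**Proof:** For $S\subseteq\mathcal C$, let $\delta(S)$ be the number of edges of $M$ with exactly one end on the cycles of $S$, and put
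$$\varphi(S)=\delta(S)+\sum_{C\in S}(|C|-5).$$
Exactly $(5|S|+\varphi(S))/2$ edges of $M$ meet $S$. Thus $\varphi(S)$ has the parity of $|S|$, and by (P2) a uniform cover exists if $\varphi(S)\ge5$ whenever $|S|$ is odd. Call $S$ *deficient* if $\varphi(S)\in\{1,3\}$. Splitting an edge raises $\varphi(S)$ by 2 if both of its ends are on $S$, and leaves it unchanged otherwise. Since $B$ is 2-connected, $\delta(S)\ge2$ for every nonempty $S$, except that $\delta(\mathcal C)=1$ when $s\in U$.

We shall use one observation about restored edges. Suppose that a restored edge $m=yy'$ joins pentagons $Y$ and $Y'$ that meet no other restored edge, and that $m$ lies on a cycle of the resulting graph. That cycle runs through the whole segment of $Y$ and leaves it by an edge $q\in N$ at a neighbor of $y$. It leaves $Y'$ in the same way by an edge $q'\in N$. We have $q\ne q'$, since $B$ has no 4-cycle. A segment meets only one edge of $N$, so:

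$(*)$ the other ends of $q$ and $q'$ lie on cycles of $\mathcal C$ that meet restored edges different from $m$.

We treat two special cases first.

• *$s\in U$, and $\mathcal C$ consists of a pentagon $Y$ and two hexagons.* If $t$ is on $Y$, then $Y$ has two edges to each hexagon and the hexagons are joined by four edges. Otherwise $Y$ has two edges to the hexagon carrying $t$, and each other pair of cycles is joined by three edges. So $Y$ has consecutive vertices $y^-,y$ whose edges in $M$ lead to different hexagons, say $X'$ and $X$ respectively. Orient $Y$ from $y^-$ to $y$, and split the edge $yx\in M$.

Partition the resulting ten edges into five covers of size two, as follows. Pair the loose edge at $x$ with the edge of $M$ at $y^-$. Pair each of the other two loose edges with an edge joining the two cycles that it misses. There remain one $YX$ edge, one $YX'$ edge and two $XX'$ edges, and these form two more covers. Choose one of the five covers uniformly. Under the first, $x$ and $y$ are ends of different paths, and we restore $yx$. The vertex $s$ is never marked together with its predecessor, so it is free with probability $\frac25$.

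• *$s\in U$, and all cycles of $\mathcal C$ are pentagons.* Here $\varphi(\mathcal C)=1$, so $|\mathcal C|$ is odd. Let $Z$ be the pentagon containing $s$. Four edges of $B$ leave $Z$, and each component of $B-V(Z)$ receives at least two of them. If there are two components, let $m_1,m_2$ be edges from $Z$ to different components. If there is one, let them be edges from $Z$ to different pentagons. This is possible, for if all four edges entered one pentagon, its fifth edge in $M$ would be a bridge of $B$. Write $m_i=v_iy_i$ with $v_i\in Z$, and split both edges.

This raises $\varphi(\mathcal C)$ to 5. Any other deficient set $S$ has $\delta(S)=3$. It contains $Z$, because the matching contains no 3-edge cut of $H$. Thus exactly two edges join $S$ to $\mathcal C\setminus S$, and by our choice they are not $m_1$ and $m_2$. So some $m_i$ has both ends on $S$, and $\varphi(S)$ also rises to at least 5. Take a uniform cover.

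On the path $Z-s$, one of $v_1,v_2$ has a neighbor $z\notin\{v_1,v_2\}$. Say it is $v_2$, and orient $Z$ from $z$ to $v_2$. Let $W_1$ be the event that one of $s,v_1,v_2$ is marked, and $W_2$ the event that one of $s,v_1,v_2,z$ is marked. Then
$$\Pr(W_1\cap A(y_1))\ge\tfrac15,\qquad \Pr(W_2\cap A(y_2))\ge\tfrac25 .$$
Choose disjoint events $D_i\subseteq W_i\cap A(y_i)$ of probability $\frac15$. The edges of $M$ at $s,v_1,v_2$ are all loose. We may therefore redistribute them within $W_1$, keeping the cover uniform, so that $v_i$ is marked on $D_i\cap W_1$.

Now $v_i$ is free on $D_i$, and by Lemma 2 we can make $y_i$ free on $D_i$ too. Restore $m_i$ on $D_i$. At most one edge is restored in any outcome, so by $(*)$ there is no cycle. Exactly one edge of $Z$ is removed, so $s$ is free with probability $\frac25$.

• *All other cases.* Now every deficient set has $\varphi=3$. The function $\varphi$ is a cut function plus a nonnegative additive function. Hence $\varphi(S)+\varphi(S')$ is at least $\varphi(S\cap S')+\varphi(S\cup S')$, and also at least $\varphi(S\setminus S')+\varphi(S'\setminus S)$. If two deficient sets intersect in an odd number of cycles, the first inequality makes their intersection deficient. If they intersect in an even number, the second makes both differences deficient. So the minimal deficient sets are disjoint.

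Every deficient set $S$ contains two pentagons joined by an edge of $M$. Indeed, its cycles have length at most 7 and no chords, so $|S|\ge3$. The cycles of $S$ other than pentagons are as in the following table. (In the last row $|S|\ge5$, since otherwise we are in the first case.)

| Other cycles | $\delta(S)$ | Vertices on the other cycles, plus $\delta(S)$ | Vertices on pentagons |
|---|---|---|---|
| none | 3 | 3 | at least 15 |
| one hexagon | 2 | 8 | at least 10 |
| one heptagon | 1 | 8 | at least 10 |
| two hexagons | 1 | 13 | at least 15 |

The last column always exceeds the third, so the edge exists.

Split one such edge in each minimal deficient set. No deficient set remains, so we can take a uniform cover $N$. Let $v\in U$ be incident with one of the original loose edges. Remove this edge from $N$ whenever the predecessor of $v$ is marked. Insert it instead on an event of equal probability on which neither $v$ nor its predecessor is marked. The cover stays uniform, and $v$ is now free with probability $\frac25$. If there are two such vertices then they are not adjacent, so the two changes do not interfere. On a pentagon this step changes nothing, and the conclusion also holds with the orientations of Lemma 2.

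For each split edge $m=yy'$, the event $A(y)\cap A(y')$ has probability at least $\frac15$. Choose a subevent of probability $\frac15$, apply Lemma 2 to both pentagons, and restore $m$ on this subevent.

Suppose that $m$ lies on a cycle, and let $S$ be its minimal deficient set. By $(*)$, two edges of $N$ have exactly one end on $S$. After the splitting we have $\varphi(S)=5$, so the expected number of edges of $N$ meeting $S$ is $(|S|+1)/2$. No cover has fewer, so this is the number in every outcome. But then these edges meet at most $|S|-1$ cycles of $S$, a contradiction. ∎

A *piece* consists of a 2-connected subcubic graph that is not cubic, called its *core*, together with a pendant edge at each vertex of degree 2.

**Lemma 4** *Every piece of girth at least 5 has a good forest.*

**Proof:** Suppose first that there is just one pendant edge $t$, so that we are in the setting of Lemma 3. Choose the perfect matching of $H$ by (P1), and apply that lemma. If $e$ is not in the matching, add $t$ whenever $s$ is free. If $e$ is in the matching, always add $t$, and add the other two edges at $s$ on disjoint events of conditional probability $\frac15$ on which their ends in $U$ are free. The result is a linear forest. It contains each edge of the core with probability $\frac23\cdot\frac45+\frac13\cdot\frac15=\frac35$, and it contains $t$ with probability $\frac23\cdot\frac25+\frac13=\frac35$.

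If there are several pendant edges, take two copies of the core. For each vertex $v$ of degree 2 take a Petersen graph minus an edge, and join its two vertices of degree 2 to the two copies of $v$, one to each. The resulting graph is cubic and 2-connected, and has girth at least 5. Subdivide an edge in one of the Petersen copies, and attach a pendant edge there. This gives a piece of the first kind that contains the given piece as a subgraph. ∎

## 3 The reductions

We now remove triangles and 4-cycles. Replacing short cycles by smaller subgraphs is a familiar step for tours in cubic graphs (see [5]). Here each replacement must respect the probability of every edge.

Let $G$ be a subcubic graph with no bridgeless cubic component. Deleting its bridges leaves isolated vertices and 2-connected graphs. The latter are the cores of the *pieces of $G$*.

**Lemma 5** *Suppose that each piece of $G$ has a random linear forest containing each pendant edge with probability at least $\frac35$. Then $G$ has a random linear forest with the same probabilities on the edges of the cores, and with probability $\frac35$ on the bridges.*

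**Proof:** At a vertex outside the cores choose two incident edges at random, or all of them if there are fewer than three. In all these local solutions, reduce the probability of each bridge to $\frac35$. The bridges connect the cores and the remaining vertices in a forest. Traverse it, sampling each local solution conditioned on the state of the bridge through which it is reached. No cycle arises, since no cycle contains a bridge. ∎

Label $K_4^+$ so that its edges are $sa,sb,ac,ad,bc,bd,cd$. Let $K^*$ be $K_4^+$ with a pendant edge at $s$. Every edge of $K_4^+$ belongs to exactly three of the five subgraphs
$$sacdbs,\qquad sacdb,\qquad sbcda,\qquad sadbc,\qquad sbcad. \tag{1}$$
Add the pendant edge to three of the four paths, and let $F^*$ be a uniformly chosen member of the list. Then $F^*$ would be a good forest of $K^*$, except that with probability $\frac15$ it is a cycle through all of $K_4^+$.

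Until Theorem 10 we suppose that some admissible graph has no good forest. By Lemma 5 some admissible piece has none. Let $G$ be such a piece with the fewest core vertices. Then every admissible graph with fewer vertices of degree at least 2 has a good forest. All bridges of $G$ are pendant edges.

A *pole* is a connected graph in which two vertices, the *terminals*, have degree 2 and the others have degree 3. Attach pendant edges $f_1,f_2$ to the terminals. In a good forest, the joint distribution of $f_1$ and $f_2$ is an affine function of the probability $p$ that both are present. The pole is a *link* if it has good forests with $p=\frac15$ and with $p=\frac35$, and hence with every $p$ in between. A link is *strong* if the forest for $p=\frac15$ can be chosen so that no path contains both $f_1$ and $f_2$.

Since $G$ is not cubic, exactly two edges leave any pole contained in $G$. We call their other ends the *outer neighbors* of the pole.

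**Lemma 6** *$G$ contains no link with distinct outer neighbors, no strong link, and no diamond.*

**Proof:** If a link has distinct outer neighbors, contract it to a vertex and attach a pendant edge there. The new graph $G'$ is simple and connected, and it is not cubic. A copy of $K_4^+$ in $G'$ would have the new vertex as its vertex of degree 2, and then $G$ would be cubic. So $G'$ has a good forest. Couple it with a good forest of the link that has the same value of $p$, so that they agree on $f_1$ and $f_2$. A cycle in the union would give a cycle in one of the two forests. Thus $G$ has a good forest, a contradiction.

If both outer neighbors of a strong link equal $u$, then the third edge at $u$ is a bridge, and so it is pendant. Use the forest with $p=\frac15$, and add this edge whenever $u$ is free. This is a good forest of $G$.

The list (1), with $sa$ and $sb$ read as $f_1$ and $f_2$, gives a good forest of the diamond with $p=\frac15$. Putting both $f_i$ in the first three members and in no others gives $p=\frac35$. So the diamond is a link. Its outer neighbors are distinct because $G$ contains no $K_4^+$. ∎

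A *$k$-ladder* has vertices $x_1,\dots,x_k,y_1,\dots,y_k$, *rungs* $r_i=x_iy_i$, and pairs of *rails* $R_i=\{x_ix_{i+1},y_iy_{i+1}\}$ for $i<k$. Its *left corners* are $x_1,y_1$ and its *right corners* are $x_k,y_k$. For $k\ge3$ we use the five linear forests of Figure 2.

| | $k=3$ | $k\ge4$ |
|---|---|---|
| $L_1$ | $r_1,r_2,R_2$ | all rungs, and the rails $y_2y_3,x_3x_4,\dots$, one from each of $R_2,\dots,R_{k-2}$ |
| $L_2$ | $r_2,r_3,R_1$ | all rungs, and the rails $x_2x_3,y_3y_4,\dots$, one from each of $R_2,\dots,R_{k-2}$ |
| $L_3$ | $r_2,r_3,R_1$ | $r_2,\dots,r_{k-1},R_1,R_{k-1}$ |
| $L_4$ | $r_1,r_3,R_2$ | $r_k$ and all rails |
| $L_5$ | $r_1,R_1,R_2$ | $r_1$ and all rails |

Figure 2: Five linear forests of a ladder

Every edge is in exactly three of them. The left corners are the two ends of a path in $L_1,L_2,L_3,L_4$. The right corners are the two ends of a path in $L_1,L_2,L_3,L_5$.

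The *opened* list is obtained by moving one edge. For $k=3$ we move $x_1x_2$ from $L_3$ to $L_4$, and for $k\ge4$ we move $y_1y_2$ from $L_3$ to $L_2$. All five members remain linear forests, and in $L_3$ the left corners are now in different components.

**Lemma 7** *For $k\ge3$ the following poles are strong links, and so do not occur in $G$:*

*(i) a $k$-ladder with one more edge, joining a left corner to a right corner;*

*(ii) a $k$-ladder with two more vertices $z_1,z_2$, which are matched to the left corners and also to the right corners.*

*In particular, $G$ does not contain $K_{3,3}$ minus an edge.*

**Proof:** (i) We may assume that the extra edge is at $x_1$ and that $f_1$ is at $y_1$. Add the extra edge to $L_1,L_2,L_3$. For $p=\frac35$, add both $f_i$ to these three forests. For $p=\frac15$, start from the opened list, and add $f_1$ to $L_1,L_3,L_4$ and $f_2$ to $L_2,L_3,L_5$. In $L_3$ they lie on different paths.

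(ii) Let $\ell_i$ and $\ell_i'$ be the edges from $z_i$ to a left and a right corner. Extend the five forests to
$$L_1+\ell_2+\ell_1'+\ell_2',\quad L_2+\ell_1+\ell_2+\ell_1',\quad L_3+\ell_1+\ell_2',\quad L_4+\ell_1+\ell_2,\quad L_5+\ell_1'+\ell_2' .$$
For $p=\frac35$, add both $f_i$ to the last three. For $p=\frac15$, add $f_1$ to the first, third and fourth, and $f_2$ to the second, third and fifth. In the third they lie on different paths.

Finally, $K_{3,3}$ minus an edge is the 3-ladder with the extra edge $x_1y_3$. ∎

**Lemma 8** *$G$ contains no triangle and no $K_{2,3}$.*

**Proof:** Let $T$ be a triangle of $G$ or, if there is none, a copy of $K_{2,3}$. Let $v_1,v_2,v_3$ be its vertices of degree 2, and let $e_i$ be the third edge at $v_i$. These edges leave $T$, and by Lemmas 6 and 7 their other ends are distinct. So contracting $T$ gives a simple graph $G'$, all of whose bridges are pendant. Hence $G'$ is admissible or equals $K^*$. Let $F'$ be a good forest of $G'$ in the first case, and $F^*$ in the second. We extend $F'$ to a good forest of $G$.

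• *$T$ is a triangle.* Add $T$ and remove one of its edges. If $F'$ contains $e_i$ and $e_j$, we must remove $v_iv_j$. If it contains only $e_i$, we may remove either edge of $T$ at $v_i$. If it contains no $e_i$, we may remove any edge. When $F'$ is a cycle, we must also remove one of the other two edges, and either will do.

We want to remove each edge with probability at most $\frac25$. By the supply and demand form of Hall's theorem, it suffices to bound the total probability of the removals confined to each set of edges. A removal confined to one edge occurs only if the opposite $e_i$ is absent, so this total is at most $\frac25$. For the two edges at $v_i$, the total is at most $\Pr(e_i\in F')+\frac15=\frac45$. For all three edges it is at most $\frac65$.

• *$T=K_{2,3}$.* Name its other two vertices $u,u'$ in random order. In each outcome choose $i$ with $e_i\notin F'$, and add the path $v_juv_iu'v_l$, where $\{i,j,l\}=\{1,2,3\}$. When $F'$ is a cycle, remove one of the two edges at $v_i$. Each of $v_1,v_2,v_3$ then has degree at least 1 in $T$. By the symmetry of $u$ and $u'$, it suffices to choose each index on an event of probability $\frac15$ on which $F'$ is not a cycle.

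Consider the three events "$e_i\notin F'$ and $F'$ is not a cycle". The cycle omits only one $e_i$. Therefore each event has probability at least $\frac15$, at least two have probability $\frac25$, and their union has probability at least $\frac45$. Hall's theorem gives the required disjoint subevents. ∎

**Lemma 9** *$G$ contains no 4-cycle.*

**Proof:** Call a ladder in $G$ *maximal* if no rung can be added at either end. A 4-cycle can be read as a 2-ladder in two ways, and we call it *isolated* if both readings are maximal. Suppose that $G$ has a 4-cycle. Let $L$ be an isolated 4-cycle, in either reading, if there is one. Otherwise let $L$ be a maximal $k$-ladder with $k\ge3$.

The third edges at the four corners leave $L$, by Lemmas 7(i) and 8 and because $G$ is not cubic. The outer neighbors of the left corners are distinct by Lemma 8, and nonadjacent by maximality. The same holds on the right. Form $G'$ by deleting $L$, joining the left pair by an edge $g$, and joining the right pair by an edge $h$. The two pairs differ: for $k\ge3$ by Lemma 7(ii), and for $k=2$ because $G$ contains neither a triangle nor $K_{3,3}$ minus an edge. So $G'$ is simple. There are three cases.

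• *$G'$ has a cubic component.* Every component of $G'$ contains $g$ or $h$, and some component has a vertex of degree 1. So we may assume that the cubic component contains $h$ but not $g$. Removing $h$ from it leaves a pole $P$ of $G$, attached to $x_k$ and $y_k$ by edges $e_x$ and $e_y$. We show that $P$ together with the last 4-cycle of $L$ is a link. Its outer neighbors are distinct by Lemma 8, so this contradicts Lemma 6.

Let $e_x$ and $e_y$ end at a common new vertex carrying a pendant edge. With $P$ this forms a smaller admissible graph, since $G$ has no diamond. In a good forest of this graph, $e_x$ and $e_y$ occur together with probability at most $\frac25$. So there are disjoint events $D_x,D_y,D_0$ of probability $\frac15$ each, on which the forest contains, respectively, only $e_x$, only $e_y$, and at most one of the two.

On these three events add $r_{k-1}$ and $r_k$. On $D_x$ add also $y_{k-1}y_k$, and on $D_y$ add also $x_{k-1}x_k$. In the remaining outcomes add $R_{k-1}$. We get a linear forest containing each edge of the 4-cycle with probability $\frac35$. The terminal $x_{k-1}$ is free outside $D_y$, and $y_{k-1}$ is free outside $D_x$. Hence $f_1,f_2$ can be added with $p=\frac15$ or with $p=\frac35$.

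• *$G'$ is admissible.* Take a good forest of $G'$. Let $p\in[\frac15,\frac35]$ be the probability that it contains both $g$ and $h$. We choose a linear forest of $L$ in which the left corners are the ends of a path whenever $g$ is present, and the right corners are the ends of a path whenever $h$ is present. Routing $g$ and $h$ through these paths gives a linear forest of $G$. It remains to give the edges of $L$ probability at least $\frac35$.

Let $k\ge3$. For $p=\frac35$, use $L_1,L_2,L_3$ when both edges are present, and $L_4,L_5$ when neither is. For $p=\frac15$, use $L_3$ for both, $L_1,L_4$ for $g$ alone, and $L_2,L_5$ for $h$ alone. In either rule each $L_i$ gets probability $\frac15$. For other values of $p$, mix the two joint distributions.

Let $k=2$. Use the two rungs when both edges are present. Otherwise use $R_1$, together with $r_2$ for $g$ alone, $r_1$ for $h$ alone, and a random rung for neither. Each rung then has probability $\frac{1+p}2\ge\frac35$, and each rail has probability $1-p$. These two numbers sum to at least $\frac65$.

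The other reading of $L$ gives the same bounds with rungs and rails exchanged. (If that reading falls under one of the other two cases, we are done by that case.) If $1-p<\frac35$, mix the two solutions so that the original rails have probability exactly $\frac35$. The original rungs then have probability at least $\frac35$.

• *$G'$ contains $K_4^+$.* Each of the triangles $acd$ and $bcd$ contains $g$ or $h$. If only one of $g,h$ were in $K_4^+$, it would be $cd$, and $G$ would contain $K_4^+-cd=K_{2,3}$. So both are in $K_4^+$. The third edge at $s$ is then a bridge of $G$, and therefore $G'=K^*$. Up to symmetry, $\{g,h\}$ is one of
$$\{cd,sa\},\quad\{cd,ac\},\quad\{ac,bd\},\quad\{ac,bc\}.$$

The last pair is impossible. If $k=2$, then $c$ has two neighbors on $L$, which gives a triangle or a $K_{2,3}$. If $k\ge3$, consider the 4-cycle $sadb$ of $G$. Its outer neighbors are, in order, a vertex of degree 1, a left corner, $c$, and a right corner. Neither of these two corners is adjacent to $c$. So this 4-cycle is isolated, contrary to the choice of $L$.

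Each of the other three pairs is contained in exactly the first two members of (1). Extend $F^*$ as in the previous case, with $p=\frac25$, and break its cycle as follows. If $k=2$, remove a random rung in the cyclic outcome. The rails have probability $\frac35$, and the rungs have probability $\frac7{10}-\frac1{10}=\frac35$.

If $k\ge3$, use the opened list. Assign $L_3$ to the cyclic outcome, $L_1$ to the other outcome containing both edges, and $L_5$ to $h$ alone. Of $L_2$ and $L_4$, assign the unchanged one to $g$ alone, and the changed one to the outcome containing neither edge. The cycle is broken between the left corners, so $G$ has a good forest. ∎

**Theorem 10** *Every admissible graph has a random linear forest containing each edge with probability at least $\frac35$. Hence, for all nonnegative weights, it has a linear forest of weight at least $\frac35w(E)$.*

**Proof:** By Lemmas 8 and 9 the piece $G$ has girth at least 5. By Lemma 4 it has a good forest, contrary to its choice. ∎

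**Corollary 11** *A connected cubic graph on $n$ vertices with no subgraph $K_4^+$ has a linear forest of weight at least $\frac35\big(w(E)-\min_e w(e)\big)$. Its vertices can be covered by at most $\lfloor(n+6)/10\rfloor\le\lceil n/10\rceil$ disjoint paths.*

**Proof:** Deleting a lightest edge leaves an admissible graph. For unit weights the forest has at least $\frac35(\frac{3n}2-1)$ edges. It therefore has at most $\frac n{10}+\frac35$ components, counting isolated vertices. ∎

**Theorem 12** *Let $G$ be a connected subcubic graph other than $K_4$, $K_{3,3}$ and the prism. Then $G$ has a random linear forest containing each edge with probability at least $\frac47$. Unless $G$ is cubic and bridgeless, the edges outside copies of $K_4^+$ can at the same time be given probability at least $\frac35$.*

**Proof:** In $K^*$, choose the paths $sacdb$, $sacbd$ and $casbd$ with probabilities $\frac47,\frac27,\frac17$, and apply a random automorphism. Each edge of $K_4^+$ has probability $\frac47$, and the pendant edge can be added with probability $\frac67$. Every other piece is admissible. So Lemma 5 and Theorem 10 give the result unless $G$ is cubic and bridgeless.

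Let $G$ be cubic and bridgeless, with $n\ge8$ vertices. It contains no $K_4^+$. If $n\ge14$, delete a random edge and apply Theorem 10. Each edge has probability at least $\frac35\cdot\frac{20}{21}=\frac47$. There remain $n=8,10,12$.

Suppose that $G$ contains a diamond. Its outer neighbors are distinct, so we can reduce it as in Lemma 6. If the result is admissible, then $G$ has a good forest. Otherwise the result is $K^*$, and the same coupling applied to $F^*$ produces an 8-cycle with probability $\frac15$. Remove a random edge of that cycle. Each edge then has probability at least $\frac35-\frac1{40}>\frac47$.

Suppose that $G$ contains no diamond. Choose $M$ by (P1), and let $\mathcal C$ be the complementary cycles. None is a triangle, since $M$ contains no 3-edge cut. Each cycle meets at least four edges of $M$, because a 4-cycle has no chord, and a longer cycle is either Hamiltonian or has at least two edges leaving it. If $|\mathcal C|\le2$, then (P2) gives a random cover with $\beta=\frac27$.

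Otherwise $\mathcal C$ consists of three 4-cycles $Y,X,X'$, with two edges between each pair. Choose consecutive vertices $y^-,y$ of $Y$ whose edges in $M$ lead to $X'$ and $X$ respectively. Orient $Y$ from $y^-$ to $y$, and split the edge $yx\in M$. With probability $\frac27$, use the cover formed by the loose edge at $x$ and the edge of $M$ at $y^-$, and restore $yx$. Arrange the other five edges cyclically as follows: the loose edge at $y$, an $XX'$ edge, the $YX$ edge, the $YX'$ edge, the other $XX'$ edge. Each consecutive pair is a cover, and we use it with probability $\frac17$.

In both situations the edges of $\mathcal C$ have conditional probability $\frac57$, and those of $M$ have conditional probability $\frac27$. Every edge therefore has probability $\frac23\cdot\frac57+\frac13\cdot\frac27=\frac47$. ∎

## 4 Concluding remarks

A linear forest contains at most three of the five edges of a diamond, and at most four of the seven edges of $K_4^+$. Placing all the weight on such a subgraph shows that our bounds are attained. The fractional linear arboricity is exactly $\frac53$ for every admissible graph containing a diamond, and exactly $\frac74$ for every connected subcubic graph containing $K_4^+$. For subcubic graphs without cubic components, no value lies strictly between these two.

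The three exceptions in Theorem 12 are necessary, since their shares under unit weights are $\frac12$, $\frac59$ and $\frac59$. Excluding triangles would not improve Theorem 10, because $K_{3,3}$ with one subdivided edge has seven vertices and ten edges.

For bridgeless cubic graphs, Corollary 11 gives up the lightest edge. Some loss is unavoidable when $n\le8$, since then $n-1<\frac35|E|$. We have not settled whether the full bound $\frac35w(E)$ holds for all connected bridgeless cubic graphs with $n\ge10$.
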